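# Vertex Hunting at Every Noise Level: Sharp Rates under Unknown Dirichlet Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ points are drawn from a $K$-vertex simplex with Dirichlet($\alpha$) barycentric coordinates and observed in Gaussian noise of level $\sigma$, where $\alpha$ and $\sigma$ are unknown. Chen, Ke and Zhang showed that maximum likelihood is root-$n$ consistent when $\sigma$ is bounded away from zero and infinity. We remove both restrictions and find the minimax rate for fixed $K$. For $\sigma\le1$, the facet opposite vertex $k$ is estimated at rate $\sigma^{1-\alpha_k/2}n^{-1/2}+n^{-1/\alpha_k}$ if $\alpha_k<2$, and at rate $n^{-1/2}$ if $\alpha_k>2$, with a logarithmic transition at $\alpha_k=2$. For $\sigma\ge1$, the rate is $1\wedge(\sigma^4/\sqrt n)$ if $K\ge3$ and $1\wedge(\sigma^6/\sqrt n)$ if $K=2$. Maximum likelihood attains these rates above an explicit vanishing noise threshold, and within logarithmic factors below it. A robust variant attains them everywhere.

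*Key words and phrases:* Cumulants, Dirichlet distribution, Hellinger distance, maximum likelihood, minimax rate, phase transition, vertex hunting.

## 1. Introduction

Let $V=(V_1,\dots,V_K)$ collect the vertices of a simplex in $\mathbb R^r$, where $r=K-1\ge1$. We observe

$$X_i=V\pi_i+\sigma Z_i,\qquad \pi_i\sim\mathrm{Dirichlet}(\alpha),\quad Z_i\sim\mathcal N_r(0,I_r),\qquad 1\le i\le n,\tag{1.1}$$

with all $\pi_i$ and $Z_i$ independent. The goal of vertex hunting is to estimate $V$ under the loss $D(\hat V,V)=\min_\tau\max_k\|\hat V_k-V_{\tau(k)}\|$, where $\tau$ ranges over permutations. The problem arises in hyperspectral unmixing, topic modeling and network analysis. In the last two, the inputs come from a spectral embedding, and their noise level typically decreases as the data set grows.

Chen, Ke and Zhang (henceforth CKZ) proposed VALISE, which maximizes the likelihood of (1.1) over $\theta=(V,\sigma,\alpha)$. Their Theorem 1 gives the error $O_{\mathbb P}(n^{-1/2})$ when $\sigma$ lies in a fixed compact subset of $(0,\infty)$. It does not determine how the error depends on $\sigma$ or $\alpha$.

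The closest other results concern known uniform weights, $\alpha=\mathbf 1_K$. Najafi et al. (2021) studied the noiseless case, Wu et al. (2022) proved identifiability under noise, and Schneeweiss (2003) considered one endpoint of an interval. For fixed $K$ and bounded $\sigma$, the bounds of Saberi et al. (2025) place the error between $\sigma/\sqrt n+1/n$ and $n^{-1/2}$, up to logarithms. Li, Guo and Zeng (2026) also obtained a lower bound of order $\sigma/\sqrt n$. For nonuniform weights, Yurochkin et al. (2019) analyzed a clustering estimator, while the moment methods of Anandkumar et al. (2012) and Do et al. (2025) take $\|\alpha\|_1$ as known. Jin et al. (2024) allow vanishing noise but require pure nodes.

In this paper, we treat general unknown $\alpha$ and all $\sigma\in[0,\infty)$. Our main tool is a two-sided formula for the Hellinger distance of the model. It reveals two effects that cannot be seen with known uniform weights. First, at small noise each facet has its own rate, which stops improving on $n^{-1/2}$ once $\alpha_k>2$. Second, at large noise the unknown concentration $\|\alpha\|_1$ can be confounded with the size of the simplex in the first three cumulants. We prove that four cumulants always resolve this ambiguity when $K\ge3$.

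Several ideas are borrowed. The transition at exponent two is classical in noiseless location problems (Woodroofe, 1972; Ibragimov and Has'minskii, 1981), and the latter book is also the source of our use of roots of likelihood ratios. The principle that moment matching governs large noise appears in Bandeira, Niles-Weed and Rigollet (2020), Katsevich and Bandeira (2020), and Balanov, Bendory and Edidin (2026). The robust estimator is the T-estimator of Birgé (2006), with a test statistic from Baraud and Birgé (2018).

Section 2 describes the estimators and the Hellinger geometry. Section 3 states the rates, and Section 4 discusses their scope. All proofs are in the Supplementary Materials below.

## 2. The Method

Fix $M\ge2$. Let $\mathcal H=\mathcal H_M$ be the set of parameters satisfying the following assumption.

**Assumption 1.** For every $k$, $\|V_k\|\le M$ and $1/M\le\alpha_k\le M$. The smallest singular value of $(\mathbf 1_K,V')$ is at least $1/M$. The noise level $\sigma\ge0$ is arbitrary.

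Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(K,M)$ unless stated otherwise.

### 2.1 The likelihood and its geometry

Let $P_\theta$ be the law of $X_1$, with density $f_\theta$ and $j$th cumulant tensor $\kappa_j$. Define

$$\hat\theta\in\operatorname*{argmax}_{\theta\in\Theta_n}\prod_{i=1}^nf_\theta(X_i),\qquad \Theta_n=\{\theta\in\mathcal H:n^{-3M}\le\sigma\le n\}.\tag{2.1}$$

The floor on $\sigma$ is imposed because the noiseless density is unbounded when some $\alpha_k<1$. The true parameter need not belong to $\Theta_n$.

Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $h(\theta,\tilde\theta)=h(P_\theta,P_{\tilde\theta})$. When comparing two parameters, we label the vertices to minimize $\|V-\tilde V\|+\|\alpha-\tilde\alpha\|$. Let $\lambda_1,\dots,\lambda_K$ be the affine barycentric coordinate functions of $V$. The displacement of the facet opposite $V_k$ is measured by

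$$b_k=b_k(V,\tilde V)=\max_{j\ne k}|\lambda_k(\tilde V_j)|.$$

Since $\tilde V_j-V_j=\sum_{k\ne j}\lambda_k(\tilde V_j)(V_k-V_j)$, we have

$$\|\tilde V_j-V_j\|\lesssim\max_{k\ne j}b_k,\qquad \|\tilde V-V\|\asymp\max_kb_k.\tag{2.2}$$

Finally, with $\bar\sigma=\sigma\vee\tilde\sigma$, put

$$J_a(s)=1+\int_{s\wedge1}^1t^{a-1}dt,\qquad m=\begin{cases}4,&K\ge3,\\6,&K=2,\end{cases}\qquad\delta(\theta,\tilde\theta)=\sum_{j=1}^m\frac{\|\kappa_j-\tilde\kappa_j\|}{(1\vee\bar\sigma)^j}.$$

**Proposition 1.** Let $\theta,\tilde\theta\in\mathcal H$.

(a) If $\bar\sigma\le S$, then, with constants depending also on $S$ and with $0\cdot\infty=0$,

$$h^2(\theta,\tilde\theta)\asymp\|\alpha-\tilde\alpha\|^2+\sum_{k=1}^Kb_k^2J_{\alpha_k-2}(\bar\sigma+b_k)+(\sigma^2-\tilde\sigma^2)^2J_{\alpha_{\min}-4}(\bar\sigma).$$

(b) If $\sigma\wedge\tilde\sigma\ge1$, then $h(\theta,\tilde\theta)\asymp1\wedge\delta(\theta,\tilde\theta)$.

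### 2.2 A robust version

Let $\mathcal N$ be a maximal subset of $\{\theta\in\mathcal H:\sigma\le n\}$ whose pairwise Hellinger distances exceed $n^{-1/2}$. It is finite by Lemma 5 below. Say that $\tilde\theta$ *beats* $\theta$ if

$$\sum_{i=1}^n\psi(X_i)\ge0,\qquad\psi=\frac{\sqrt{f_{\tilde\theta}}-\sqrt{f_\theta}}{\sqrt{f_{\tilde\theta}}+\sqrt{f_\theta}},\qquad 0/0=0.$$

Define $\hat\theta^{\rm R}$ as a minimizer over $\mathcal N$ of

$$T(\theta)=\max\{h(\theta,\tilde\theta):\tilde\theta\in\mathcal N\text{ beats }\theta\}.$$

Neither estimator uses the true $\sigma$ or $\alpha$.

## 3. Theoretical Properties

For $N>0$, let $\varepsilon_N(a,\sigma)$ and $\zeta_N(a,\sigma)$ be the positive solutions of

$$N\varepsilon^2J_{a-2}(\sigma+\varepsilon)=1,\qquad N\zeta^2J_{a-4}(\sigma+\sqrt\zeta)=1.$$

Both left sides are strictly increasing. For fixed $a$, uniformly in $N\ge1$ and $\sigma\le1$,

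$$\varepsilon_N(a,\sigma)\asymp\begin{cases}\sigma^{1-a/2}N^{-1/2}+N^{-1/a},&a<2,\\ \big[N\log\{e/(\sigma+N^{-1/2})\}\big]^{-1/2},&a=2,\\ N^{-1/2},&a>2.\end{cases}\tag{3.1}$$

We use the implicit definition because it makes our bounds uniform across $a=2$.

**Definition 1.** A parameter $\tilde\theta$ has *accuracy $N$* at $\theta$ if the following holds with a constant $C=C(K,M)$. When $\sigma\le1$, for every $k$,

$$b_k\le C\varepsilon_N(\alpha_k,\sigma),\qquad\|\tilde\alpha-\alpha\|\le CN^{-1/2},\qquad1\wedge|\tilde\sigma^2-\sigma^2|\le C\zeta_N(\alpha_{\min},\sigma).$$

When $\sigma>1$,

$$\|\tilde V-V\|+\|\tilde\alpha-\alpha\|+(1\wedge|\tilde\sigma^2-\sigma^2|)\le C\{1\wedge(\sigma^m/\sqrt N)\}.$$

### 3.1 The case of a correctly specified model

**Theorem 1.** Suppose (1.1) holds with $\theta\in\mathcal H$. Let $n\ge2$ and $x\ge1$, and put $\nu=\max(\alpha_{\max}\wedge2,\ \alpha_{\min}\wedge4)$.

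(a) With probability at least $1-Ce^{-x}-C/n$, the estimator $\hat\theta$ has accuracy $n/(x+\log n)$.

(b) If $n(\sigma\wedge1)^\nu\ge C\log n$, then with probability at least $1-Ce^{-x}$ it has accuracy $n/x$.

**Remark 1.** For fixed $\sigma>0$, part (b) gives the rate of CKZ, now with a uniform finite-sample tail bound. Its proof applies to any point of $\Theta_n$ whose likelihood is at least that of the truth. When $\sigma\to0$, (2.2) shows that the rate for $V_j$ is governed by $\max_{k\ne j}\alpha_k$. For example, if $\alpha=(1/2,1/2,3)'$ and $\sigma=n^{-1/3}$, maximum likelihood estimates $V_3$ at rate $n^{-3/4}$ and the other vertices at rate $n^{-1/2}$.

The next theorem gives matching lower bounds. At small noise they hold locally at each parameter and separately for each vertex. For this theorem and Corollary 1, take $M$ large enough that $\mathcal H_{M/2}$ contains a centered regular simplex with $\alpha=\mathbf 1_K$.

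**Theorem 2.** The following statements hold for every estimator with values in $\mathcal H$.

(a) Let $\theta\in\mathcal H_{M/2}$, $\sigma\le1$, $j\ne k$ and $\varepsilon=\varepsilon_n(\alpha_k,\sigma)$. Obtain $\tilde\theta$ by moving $V_j$ to $V_j+c\varepsilon(V_k-V_j)$. Under one of $\theta,\tilde\theta$, with probability at least $1/4$, no estimated vertex is within $c'\varepsilon$ of the $j$th true vertex. Analogous two-point bounds hold for $\alpha$ and $\sigma^2$, with rates $n^{-1/2}$ and $\zeta_n(\alpha_{\min},\sigma)$.

(b) For each $s\ge1$, there is $\theta\in\mathcal H$ with $\sigma\in[s/2,2s]$ under which $D(\hat V,V)\ge c\{1\wedge(s^m/\sqrt n)\}$ with probability at least $1/4$.

**Remark 2.** The introduction of CKZ summarizes their bound as $O_{\mathbb P}(\sigma/\sqrt n)$. By Theorem 2, no estimator satisfies this bound uniformly as $\sigma\to0$, or in the range $1\ll\sigma\ll\sqrt n$.

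### 3.2 The case of a misspecified model

**Theorem 3.** Let $X_1,\dots,X_n$ be independent with an arbitrary common law $P$. For every $\theta\in\mathcal H$ and $x\ge1$, with probability at least $1-Ce^{-x}$, the estimator $\hat\theta^{\rm R}$ has accuracy $\{x/n+h^2(P,P_\theta)\}^{-1}$ at $\theta$.

**Remark 3.** If $P=(1-\epsilon)P_\theta+\epsilon Q$, then $h^2(P,P_\theta)\le2\epsilon$, so the bound does not depend on the size of the outliers. If $P=P_\theta$, the theorem gives accuracy $n/x$ without any condition on $\sigma$.

**Corollary 1.** For $\sigma\le1$ and $\alpha\in[2/M,M/2]^K$, the minimax value of $\mathbb ED(\hat V,V)$ over the simplices in Assumption 1 is of order $\varepsilon_n(\alpha_{\max},\sigma)$. For $s\ge1$, its minimax value over $\{\theta\in\mathcal H:s/2\le\sigma\le2s\}$ is of order $1\wedge(s^m/\sqrt n)$. The single estimator $\hat\theta^{\rm R}$ attains all these rates.

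## 4. Discussion

The results settle the joint dependence of the minimax error on $n$ and $\sigma$ in model (1.1), for fixed $K$ and well-conditioned simplices. As in the theory of CKZ, we take $r=K-1$ and study global optimizers. We do not analyze the convergence of gradient methods or derive limit distributions.

The large-noise lower bound is a worst-case statement, and some simplices may be easier. We also do not know whether the logarithmic loss in Theorem 1(a) is intrinsic to maximum likelihood. Theorem 3 shows that it is not intrinsic to the problem.

## Supplementary Materials

### S1. Preliminaries

Put $\gamma=1/M$ and

$$\eta=\|V-\tilde V\|+\|\alpha-\tilde\alpha\|+|\sigma^2-\tilde\sigma^2|.$$

Constants may depend on a stated noise bound $S$ or moment order. Auxiliary symbols are local to each proof. Short paths may leave $\mathcal H_M$, in which case we apply our bounds in $\mathcal H_{2M}$.

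For $a\in[\gamma,M]$, $q\ge2$ and $0<s\le\tilde s$,

$$J_{a-q}(\tilde s)\le J_{a-q}(s)\lesssim(\tilde s/s)^{q-\gamma}J_{a-q}(\tilde s).\tag{S.1}$$

Indeed, it suffices to take $\tilde s\le1$. Then $\int_s^{\tilde s}t^{a-q-1}dt\le\tilde s^{a-q}(\tilde s/s)^{q-\gamma}$ and $\tilde s^{a-q}\lesssim J_{a-q}(\tilde s)$. For bounded $s$ and $2\le q_0\le q$, direct integration also gives

$$s^{a\wedge q}\lesssim s^qJ_{a-q}(s)\lesssim s^{q_0}J_{a-q_0}(s)\lesssim s^\gamma,\qquad\mathbb E(\pi_k+s)^{-q}\lesssim J_{\alpha_k-q}(s).\tag{S.2}$$

Here and below $\pi_k$ is the $k$th coordinate of a generic Dirichlet vector.

By Cauchy–Schwarz,

$$|\mathbb E_Pg-\mathbb E_Qg|\le h(P,Q)\{\|g\|_{L^2(P)}+\|g\|_{L^2(Q)}\}.\tag{S.3}$$

Let $f_s$, $0\le s\le1$, be a smooth path of positive densities with scores $\ell_s$ and $n$-fold products $F_s$. For $p\ge2$, differentiating $F_s^{1/p}$ and applying the Minkowski and Rosenthal inequalities gives

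$$\|F_1^{1/p}-F_0^{1/p}\|_p\lesssim\int_0^1\big\{\sqrt n\,\|\ell_s\|_{L^2(f_s)}+n^{1/p}\|\ell_s\|_{L^p(f_s)}\big\}ds.\tag{S.4}$$

The case $n=1$, $p=2$ bounds the Hellinger distance.

Let $\omega_k=\lambda_k/\|\nabla\lambda_k\|$. For sufficiently close simplices, in any fixed norm on affine functions,

$$b_k\asymp\|\omega_k-\tilde\omega_k\|.\tag{S.5}$$

One direction follows from $\tilde\omega_k(\tilde V_j)=0$ for $j\ne k$. For the other, normalize the identity $\lambda_k=\sum_j\lambda_k(\tilde V_j)\tilde\lambda_j=\lambda_k(\tilde V_k)\tilde\lambda_k+O(b_k)$.

### S2. Inversion of cumulants

**Lemma 1.** For all $\theta,\tilde\theta\in\mathcal H$, we have $\eta\lesssim\sum_{j\le m}\|\kappa_j-\tilde\kappa_j\|$.

*Proof.* The map $(V,\alpha)\mapsto(\kappa_1,\kappa_3,\dots,\kappa_m)$ does not involve $\sigma$. We show that it is injective up to labels and has an injective differential. Its inverse is then Lipschitz on compact sets. Otherwise, a sequence of violating pairs would converge, after relabeling, to a common point, and their normalized differences would produce a null vector of the differential. The bound on $\sigma^2$ then follows from $\kappa_2$.

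Put $a=\|\alpha\|_1$, $p_k=\alpha_k/a$ and $u_k=V_k-\kappa_1$.

**The case $K\ge3$.** Identify $t\in\mathbb R^r$ with the function $k\mapsto t_k=t'u_k$, and write $\langle\cdot\rangle$ for averaging with weights $p_k$. This identifies $\mathbb R^r$ with the functions of mean zero.

Represent $\pi=G/\sum_kG_k$ with independent $G_k\sim\mathrm{Gamma}(\alpha_k)$. The sum is independent of $\pi$, and $\sum_kG_kt_k$ has cumulants $(j-1)!\,a\langle t^j\rangle$. Consequently,

$$\kappa_3(t,t,t)=A\langle t^3\rangle,\qquad\kappa_4(t,t,t,t)=B\{\langle t^4\rangle-\beta\langle t^2\rangle^2\},\tag{S.6}$$

where

$$A=\frac2{(a+1)(a+2)},\qquad B=\frac{3A}{a+3},\qquad\beta=2+\frac1{a+1}\in(2,3).$$

Let $\Omega=\sum_kp_ku_ku_k'$. The map $f\mapsto\sum_kp_kf_ku_k$ annihilates exactly the constants. It sends $t$, $t^2$ and $t^3-\beta\langle t^2\rangle t$ to $\Omega t$, $\kappa_3(t,t,\cdot)/A$ and $\kappa_4(t,t,t,\cdot)/B$, respectively. Let $E(t)$ be the span of the last two vectors. It is determined by the cumulants.

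If $t$ is two-valued, scale it to equal $q=1-p$ on a set of mass $p$, and $-p$ elsewhere. Then

$$\kappa_3(t,t,\cdot)=c_3\Omega t,\qquad\kappa_4(t,t,t,\cdot)=c_4\Omega t,\tag{S.7}$$

with $c_3=A(q-p)$ and $c_4=B\{1-(3+\beta)pq\}$. These coefficients cannot both vanish, so $E(t)=\operatorname{span}(\Omega t)$. The facet normal $\nabla\lambda_k$ is the two-valued function $\mathbf 1_{\{k\}}-p_k$, and $\Omega\nabla\lambda_k=p_ku_k$.

Suppose that $\theta$ and $\tilde\theta$ have the same $\kappa_1,\kappa_3,\kappa_4$.

*Step 1: $\tilde\Omega$ is proportional to $\Omega$.* It suffices to find a spanning set of facet normals of $\theta$ that are two-valued for $\tilde\theta$. By (S.7), $\tilde\Omega t$ is a multiple of $\Omega t$ for each such normal. The multiples agree because both matrices are symmetric and $(\nabla\lambda_j)'\Omega\nabla\lambda_k=-p_jp_k\ne0$.

First let $K\ge4$. We claim that a two-dimensional subspace $\Pi$ satisfies $\dim\sum_{t\in\Pi}E(t)\le2$ exactly when it consists of the mean-zero functions constant on the blocks of a three-block partition. Sufficiency is clear.

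For necessity, let $U$ be the span of $1$, $t^2$ and $t^3-\beta\langle t^2\rangle t$ over $t\in\Pi$, so that $\dim U\le3$. Choose a basis $y=(y_1,y_2)'$ of $\Pi$ with $\langle yy'\rangle=I_2$, and put $j=\dim(U+\Pi)-\dim U$. Let $\mathcal C$ be the space of symmetric $2\times2$ matrices $H$ with $y'Hy\in\operatorname{span}(1,\Pi)$. Since $(U+\Pi)/\operatorname{span}(1,\Pi)$ has dimension at most $j$, we have $\dim\mathcal C\ge3-j$.

As $\Lambda$ ranges over linear functionals vanishing on $U$, the vector $v=\Lambda(y)$ ranges over a $j$-dimensional space. For $H\in\mathcal C$, write $y'Hy=\operatorname{tr}H+l'y$. Multiply by $y$ and apply $\Lambda$. Polarizing $\Lambda(t^3)=\beta\langle t^2\rangle\Lambda(t)$ gives

$$\tfrac\beta3\{(\operatorname{tr}H)v+2Hv\}=(\operatorname{tr}H)v.$$

Thus $Hv=g(\operatorname{tr}H)v$, where $g=(3-\beta)/(2\beta)\in(0,1/4)$. If $j=1$, this imposes two independent conditions on $H$, so $\dim\mathcal C\le1$. If $j=2$, it forces $H=0$. Both conclusions contradict $\dim\mathcal C\ge3-j$.

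Hence $j=0$, and $U=\operatorname{span}(1,\Pi)$ is a three-dimensional algebra of functions. This proves the claim. For $K\ge4$, the two-valued directions are exactly the lines in which two distinct such planes meet. They are therefore the same for $\theta$ and $\tilde\theta$.

Now let $K=3$, and let $e_1,e_2$ be the elementary symmetric polynomials in $t_1,t_2,t_3$. Modulo constants, $t^3=e_1t^2-e_2t$. The determinant of $\kappa_3(t,t,\cdot)$ and $\kappa_4(t,t,t,\cdot)$ is therefore a nonzero multiple of

$$\prod_{i<j}(t_i-t_j)\cdot\{e_2+\beta\langle t^2\rangle\}.$$

The last factor equals $p\{p+(\beta-2)q\}>0$ at a facet normal. So this is a nonzero binary quintic, with at most five root directions, and the two parameters share a facet normal. If they share two, Step 1 is complete.

Suppose they share only $t=(q,-p,-p)$. Choose $x\ne0$ orthogonal to $E(t)$. As a function, $x=(0,x_2,x_3)$, with $x_2x_3<0$ and $\langle x^2\rangle=-qx_2x_3$. At $\xi t+x$, the quintic is proportional to

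$$(\xi-x_2)(\xi-x_3)\big[p\{p+(\beta-2)q\}\xi^2+(q-p)(x_2+x_3)\xi+(1-\beta q)x_2x_3\big].$$

The other two normals of $\theta$ give roots with product $R=x_2x_3<0$. Those of $\tilde\theta$ likewise give a product $\tilde R<0$, and they must be the roots of the bracket. Hence

$$0<\frac{\tilde R}R=\frac{1-\beta q}{p\{p+(\beta-2)q\}}<\frac{1-2q}{p^2}<1.$$

Exchanging the parameters gives $R/\tilde R<1$, a contradiction.

*Step 2: the centered simplices are proportional.* A nonzero $t$ is two-valued exactly when $\kappa_3(t,t,\cdot)\in\operatorname{span}(\Omega t)$. It is a facet normal exactly when, in addition, $\kappa_3(t,x,x)=A\langle tx^2\rangle$ is a constant multiple of $x'\Omega x$ on $\{x:x'\Omega t=0\}$. Indeed, such $x$ have mean zero on both blocks. They vanish on a singleton block, whereas $\langle tx^2\rangle$ takes both signs if neither block is a singleton.

By Step 1, the facet normals therefore agree. After relabeling, $\Omega\nabla\lambda_k=p_ku_k$ gives $\tilde u_k=s_ku_k$. Since $(\nabla\lambda_l)'\tilde u_j=-p_ls_j$ is constant over $j\ne l$, all $s_j$ equal one number $s$. The relation $\sum_kp_ku_k=0$ then gives $\tilde p_k=p_k$ for all $k$.

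*Step 3: $s=1$ and $\tilde a=a$.* By (S.6), $s^3\tilde A=A$. If $\langle t^4\rangle$ and $\langle t^2\rangle^2$ are linearly independent, then (S.6) also gives $\tilde\beta=\beta$, and we are done.

Otherwise, $\langle t^4\rangle=c\langle t^2\rangle^2$ for some $c$. Differentiating shows that $t^3-c\langle t^2\rangle t$ is constant for every $t$. Thus $t$ has at most three values, and three distinct values sum to zero. This forces $K=3$, $p_k=1/3$ and $c=3/2$. The cumulants now determine $A^4/\{B(\beta-3/2)\}^3$. This is a constant multiple of $(a+1)^2/(a+2)$, which has a positive derivative. Again $\tilde a=a$ and $s=1$.

*Step 4: the differential.* Let dots denote a derivative along which $\dot\kappa_1,\dot\kappa_3,\dot\kappa_4$ vanish. For $t=\nabla\lambda_k$, write $\dot t=ct+x$ with $x'\Omega t=0$. Differentiate the identity $c_4\kappa_3(t,t,\cdot)=c_3\kappa_4(t,t,t,\cdot)$ and evaluate at $x$. Using

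$$\kappa_3(t,x,x)=-Ap\langle x^2\rangle,\qquad\kappa_4(t,t,x,x)=B(p^2-\beta pq/3)\langle x^2\rangle,$$

we obtain

$$0=2c_4\kappa_3(t,x,x)-3c_3\kappa_4(t,t,x,x)=ABp\{p+(\beta-2)q\}\langle x^2\rangle.$$

Thus $x=0$. Differentiating (S.7) now gives $\dot u_k=\dot s_ku_k$. Differentiating $(\nabla\lambda_l)'(u_i-u_j)=0$, for $i,j\ne l$, shows that all $\dot s_k$ equal one number $\dot s$. The relations $\sum_kp_ku_k=0$ and $\sum_kp_k=1$ give $\dot p_k=0$. Both functions of $a$ used in Step 3 have nonzero derivatives, so $\dot a=0$ and then $\dot s=0$.

**The case $K=2$.** Let $Y=V\pi-\kappa_1$, $b=u_1+u_2$ and $v=\operatorname{Var}Y$. Since $u_1u_2=-(a+1)v$, the quantities $(\kappa_1,a,b,v)$ are smooth coordinates up to labels. Integration by parts gives

$$\mathbb E\{(u_1-Y)(Y-u_2)f'(Y)\}=a\,\mathbb E\{Yf(Y)\}.$$

Take $f(y)=e^{ty}$, divide by $\mathbb Ee^{tY}$ and compare coefficients. With $g_j=\kappa_{j+1}/j!$, this yields

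$$\begin{aligned}(a+2)g_2&=bv,&(a+3)g_3&=bg_2-v^2,\\(a+4)g_4&=bg_3-2vg_2,&(a+5)g_5&=bg_4-2vg_3-g_2^2.\end{aligned}$$

Fix $(g_2,g_3)$. For each $a>0$, the equation $(a+3)g_3=(a+2)g_2^2/v-v^2$ has a unique positive root $v$, which is simple. So the level set is a regular curve parametrized by $a$. It suffices to show that $g_4$ or $g_5$ has a nonvanishing derivative along it.

If $g_2=0$, then $g_5$ is a nonzero constant multiple of $\sqrt{a+3}/(a+5)$, which has a negative derivative.

If $g_2\ne0$, put $\rho=g_2^2/v^3$. Along the curve,

$$\frac{\dot v}v=\frac{1+\rho}{(a+3)\{2+(a+2)\rho\}},\qquad\frac{g_4}{g_2}=\frac{(a+2)g_3/v-2v}{a+4}.$$

Therefore

$$\frac d{da}\frac{g_4}{g_2}=\frac{v(1+\rho)}{(a+3)(a+4)}\left[\frac{2(a+2)}{a+4}-\frac{a+4+(a+2)^2\rho}{(a+3)\{2+(a+2)\rho\}}\right]>0,$$

because the first fraction in brackets exceeds one and the second is less than one. ∎

The variable $X_1/(1\vee\bar\sigma)$ has bounded moments of each fixed order under both parameters. Apply (S.3) to monomials, and recall that cumulants are polynomials in moments. Together with Lemma 1, this gives

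$$\frac{\eta}{(1\vee\bar\sigma)^m}\lesssim\delta\lesssim h.\tag{S.8}$$

The second cumulants also give $|\sigma^2-\tilde\sigma^2|\lesssim1+\delta(1\vee\bar\sigma)^2$. Hence

$$\bar\sigma^2\le2(\sigma\wedge\tilde\sigma)^2+C\qquad\text{whenever }\delta\le c.\tag{S.9}$$

### S3. Bounds on scores

An *edge move toward $k$* replaces one vertex $V_j$, $j\ne k$, by $V_j+s(V_k-V_j)$. It changes only the $k$th facet hyperplane.

**Lemma 2.** Let $0<\sigma\le S$ and $p\ge2$. The $p$th absolute moments of the scores for an edge move toward $k$, for $\sigma^2$, and for $\alpha$ are at most

$$CJ_{\alpha_k-p}(\sigma),\qquad CJ_{\alpha_{\min}-2p}(\sigma),\qquad C,$$

respectively.

*Proof.* If the derivative of $\mathbb Eg(X)$ equals $\mathbb E\{g(X)R\}$ for every smooth compactly supported $g$, then the score is $\mathbb E(R\mid X)$. It is therefore enough to bound $R$. For $\alpha_k$, take $R=\log\pi_k-\mathbb E\log\pi_k$.

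Let $w$ be the Dirichlet density, $e=V_k-V_j$ and $\mathcal D=\partial_{\pi_k}-\partial_{\pi_j}$. Then $\mathcal D\{g(V\pi+\sigma Z)\}=\partial_eg(X)$. Fix a smooth $\chi_0$ with values in $[0,1]$, equal to zero on $[0,1]$ and one on $[2,\infty)$.

For the edge move, the derivative is $\mathbb E\{\pi_j\partial_eg(X)\}$. Split it using $\chi=\chi_0(\pi_k/\sigma)$. Integrate the $\chi$ part by parts in $\pi$ and the remainder by parts in $Z$. There are no boundary terms, because $\pi_j\chi w$ vanishes at $\pi_j=0$ and at $\pi_k=0$. We obtain

$$R=-\frac{\mathcal D(\pi_j\chi w)}w+\pi_j(1-\chi)\frac{e'Z}\sigma,\qquad|R|\lesssim\frac{1+\|Z\|}{\pi_k+\sigma}.$$

For $\sigma^2$, the derivative is half the expected Laplacian of $g$. The matrices $ee'$ over all edges form a basis of the symmetric matrices. The Laplacian is thus a combination of the $\partial_e^2$ with bounded coefficients. With $\chi=\chi_0(\pi_j/\sigma)\chi_0(\pi_k/\sigma)$, the term $\mathbb E\partial_e^2g$ is represented by

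$$R=\frac{\mathcal D^2(\chi w)}w+(1-\chi)\frac{(e'Z)^2-\|e\|^2}{\sigma^2},\qquad|R|\lesssim\frac{1+\|Z\|^2}{\{(\pi_j\wedge\pi_k)+\sigma\}^2}.$$

Now apply (S.2). ∎

We will also use a crude bound. Differentiating the joint density of $(\pi,X)$ shows that, for every $V$ and $\sigma>0$, the score in the coordinates $(V,\sigma,\alpha)$ satisfies

$$\|\nabla_\theta\log f_\theta\|_{L^p(P_\theta)}\lesssim1+1/\sigma.\tag{S.10}$$

**Lemma 3.** For each $p\ge2$ there are $S_p,c_p>0$ such that, if $\sigma\wedge\tilde\sigma\ge S_p$ and $\delta\le c_p$, then

$$\int\frac{|f_\theta-f_{\tilde\theta}|^p}{(f_\theta\wedge f_{\tilde\theta})^{p-1}}\lesssim\delta^p.$$

*Proof.* Assume $\tilde\sigma\ge\sigma$. By (S.9), $\tilde\sigma\le2\sigma$. By (S.8), $\eta_0=\|V-\tilde V\|+\|\alpha-\tilde\alpha\|$ is at most $C\{1\wedge(\sigma^m\delta)\}$. Write

$$\tilde\sigma^2-\sigma^2=s_0+s_1\sigma^2,\qquad s_1\sigma^2=\operatorname{tr}(\tilde\kappa_2-\kappa_2)/r.$$

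Then $|s_0|\lesssim\eta_0$ and $|s_1|\lesssim\delta$.

Let $L,\tilde L$ be the moment generating functions of the two noiseless signals. For $w\in\mathbb C^r$, put $G(w)=L(w)-\tilde L(w)e^{s_0w'w/2}$. This entire function satisfies $|G(w)|\lesssim\eta_0e^{C\|w\|^2}$. By Cauchy's estimates, its Taylor remainder after degree $m$ is at most $C\eta_0\|w\|^{m+1}e^{C\|w\|^2}$.

The two terms of $G$ have bounded formal cumulants up to order $m$. These differ by $\kappa_j-\tilde\kappa_j$, with the trace removed when $j=2$. The coefficients of $G$ of degree $j\le m$ are therefore $O(\sigma^j\delta)$. Hence

$$|G(z/\sigma)|\lesssim\delta(1+\|z\|)^{m+1}e^{C\|z\|^2/\sigma^2}.$$

For large $S_p$ and small $c_p$, it follows that

$$H(z)=L(z/\sigma)-\tilde L(z/\sigma)e^{(s_0/\sigma^2+s_1)z'z/2}$$

satisfies $|H(z)|\lesssim\delta e^{\|z\|^2/(4p)}$.

Under the two parameters, $X/\sigma$ has the laws of $W+Z$ and $\tilde W+Z$, where $\tilde W$ absorbs the extra Gaussian noise. The moment generating functions of $W$ and $\tilde W$ differ by $H$. With $\phi$ the standard normal density, the density of $W+Z$ is

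$$f(x)=\phi(x)\,\mathbb Ee^{W'x-\|W\|^2/2}=\phi(x)\,\mathbb Ee^{W'(x+iZ)},$$

and similarly for $\tilde f$. Thus

$$|f(x)-\tilde f(x)|\le\phi(x)\,\mathbb E|H(x+iZ)|\lesssim\delta\,\phi(x)e^{\|x\|^2/(4p)}.$$

Jensen's inequality gives $f\wedge\tilde f\ge\phi(x)e^{-C(1+\|x\|)}$. Integrating proves the lemma, since the integral in its statement is invariant under rescaling. ∎

### S4. Proof of Proposition 1

In part (a), (S.8) gives $\eta\lesssim h$. By (2.2) and (S.2), the right side of the formula lies between $c\eta^2$ and $C$. We may therefore assume that $\eta$ is small.

**Upper bound in (a).** We change $V$ and $\sigma$ separately, changing $V$ while the noise level is $\bar\sigma$. We change $\alpha$ last, which costs $O(\|\alpha-\tilde\alpha\|)$ by data processing.

By Lemma 2 and (S.4), the change of noise costs at most $C|Q(\sigma)-Q(\tilde\sigma)|$, where

$$Q(\sigma)=\int_0^{\sigma^2}J_{\alpha_{\min}-4}(\sqrt v)^{1/2}dv.$$

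This extends to zero noise by $L^1$ continuity of convolution. By (S.1), for $v\le\bar\sigma^2$ the integrand lies between $J_{\alpha_{\min}-4}(\bar\sigma)^{1/2}$ and $C(\bar\sigma^2/v)^{1-\gamma/4}$ times that value. Therefore

$$|Q(\sigma)-Q(\tilde\sigma)|\asymp|\sigma^2-\tilde\sigma^2|J_{\alpha_{\min}-4}(\bar\sigma)^{1/2}.\tag{S.11}$$

To change $V$, replace its facet hyperplanes one at a time. For facet $k$, slide each other vertex along its edge to vertex $k$ until it reaches $\{\tilde\omega_k=0\}$. By (S.5), these are edge moves with $|s|\lesssim b_k$. When $\bar\sigma>0$, Lemma 2 bounds the squared Hellinger cost of each move by $Cb_k^2J_{\alpha_k-2}(\bar\sigma)$.

Each move also costs at most $Cb_k^2J_{\alpha_k-2}(b_k)$. To see this, let $g$ be the Gamma($a$) density. For $0<u\le1$, splitting the Hellinger integral at $2u$ gives

$$h^2\{g,g(\cdot-u)\}\lesssim u^a+u^2\int_u^\infty\{(\sqrt g)'\}^2\lesssim u^2J_{a-2}(u).$$

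The final bound is trivial for $u>1$, and it extends to negative shifts by symmetry.

In the Gamma representation, the edge move replaces $(G_j,G_k)$ by $((1-s)G_j,\ G_k+sG_j)$. This map is a rescaling of $G_j$ followed by a shear. The rescaling costs $O(s^2)$. Conditional on $G_j$, the shear shifts $G_k$ by $sG_j/(1-s)$. By (S.1), it costs at most $C(1+G_j^2)b_k^2J_{\alpha_k-2}(b_k)$. Averaging, the triangle inequality and data processing prove the second bound.

The smaller of the two bounds is of order $b_k^2J_{\alpha_k-2}(\bar\sigma+b_k)$, as required.

**Lower bound in (a).** Fix $k$, and write $a=\alpha_k$, $b=b_k$ and $\Delta=\tilde\sigma^2-\sigma^2$. We first prove

$$b^2J_{a-2}(\bar\sigma+b)+\Delta^2J_{a-4}(\bar\sigma+b)\lesssim h^2.\tag{S.12}$$

Let $\tau_0=L(\bar\sigma+b)$, where $L$ is a large constant, and let $c_1$ be a small constant. There is nothing to prove if $\tau_0=0$. If $\tau_0>c_1/4$, then $\eta\lesssim h$ suffices. If $\eta\log(1/\tau_0)>1$, then (S.2) bounds the left side by $C\tau_0^\gamma\lesssim\eta^2$. We exclude these cases. In particular, $\tau^{a^*}\asymp\tau^a$ whenever $\tau\in[\tau_0,1]$ and $a^*$ lies between $\alpha_k$ and $\tilde\alpha_k$.

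For $j\ne k$, choose $d_j$ so that $l_j=\lambda_j-d_j\lambda_k$ has gradient orthogonal to $\nabla\lambda_k$. We use the test functions

$$g_{j,\tau}(x)=l_j(x)e^{-\lambda_k(x)/\tau},\qquad\tau_0\le\tau\le c_1.$$

By orthogonality, averaging over the noise multiplies $g_{j,\tau}$ by $e^{v\sigma^2/\tau^2}$, where $v=\|\nabla\lambda_k\|^2/2\asymp1$.

Put $U=\pi_k$ and $w=(\pi_j)_{j\ne k}/(1-U)$. These are independent, and $\mathbb E(ww')$ is uniformly positive definite. With $\beta=(\lambda_k(\tilde V_j))_{j\ne k}$,

$$\lambda_k(\tilde V\pi)=\beta'w+U\{1+O(\eta)\},\qquad l_j(\tilde V\pi)=l_j(V\pi)+O(\eta),\qquad l_j(V\pi)=w_j+O(U).$$

For every Dirichlet parameter on the segment from $\alpha$ to $\tilde\alpha$, the Beta law of $U$ gives

$$\mathbb Ee^{-U/\tau}\asymp\tau^a,\qquad\mathbb E(Ue^{-U/\tau})\lesssim\tau^{a+1},\qquad\mathbb E(|\log\pi_i|e^{-U/\tau})\lesssim\tau^a\log(e/\tau).$$

In $\mathbb E_{\tilde\theta}g_{j,\tau}$, removing the two $O(\eta)$ terms changes the integrand by $O(\eta e^{-U/(2\tau)})$. Replacing $\tilde\alpha$ by $\alpha$ then costs $O\{\eta\tau^a\log(e/\tau)\}$, by differentiating the Dirichlet density. Set

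$$d_{j,\tau}=(\mathbb E_{\tilde\theta}-\mathbb E_\theta)g_{j,\tau},\qquad z_\tau=v\Delta\tau^{-2}\mathbf 1-\beta/\tau.$$

Since $\mathbf 1'w=1$, we have shown that

$$e^{-v\sigma^2/\tau^2}d_{j,\tau}=\mathbb E_\alpha\big[l_j(V\pi)e^{-U/\tau}(e^{z_\tau'w}-1)\big]+O\{\eta\tau^a\log(e/\tau)\}.$$

Here $\|z_\tau\|\lesssim1/L$. As a vector indexed by $j$, the expectation on the right equals

$$(\mathbb Ee^{-U/\tau})\big[\mathbb E(ww')z_\tau+O\{(\tau+1/L)\|z_\tau\|\}\big].$$

For large $L$ and small $c_1$, it follows that

$$\tau^a\|z_\tau\|^2\lesssim\tau^{-a}\sum_{j\ne k}d_{j,\tau}^2+\eta^2\tau^a\log^2(e/\tau).\tag{S.13}$$

We sum this inequality over $\mathcal T=\{2^i\tau_0:i\ge0\}\cap[\tau_0,c_1]$. Under either parameter, the same Gaussian and Beta integrals give $\mathbb E|g_{j,\tau}g_{j,\tau^*}|\lesssim(\tau\wedge\tau^*)^a$. The Gram matrix of the functions $\tau^{-a/2}g_{j,\tau}$, $\tau\in\mathcal T$, therefore has geometrically decaying entries and bounded operator norm. Applying (S.3) to their linear combinations yields

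$$\sum_{\tau\in\mathcal T}\tau^{-a}d_{j,\tau}^2\lesssim h^2.$$

The last terms in (S.13) sum to $O(\eta^2)$, so $\sum_{\tau\in\mathcal T}\tau^a\|z_\tau\|^2\lesssim h^2$. Adjacent scales separate the two effects:

$$z_\tau-4z_{2\tau}=\beta/\tau,\qquad z_\tau-2z_{2\tau}=v\Delta\mathbf 1/(2\tau^2).$$

Consequently,

$$\sum_{\tau:\ \tau,2\tau\in\mathcal T}(b^2\tau^{a-2}+\Delta^2\tau^{a-4})\lesssim h^2.$$

Adding $b^2+\Delta^2\lesssim h^2$ and using (S.1) proves (S.12).

It remains to replace $J_{a-4}(\bar\sigma+b)$ by $J_{a-4}(\bar\sigma)$. If $b\le\bar\sigma$, they are comparable. Otherwise, (S.1) and (S.2) give

$$\Delta^2J_{a-4}(\bar\sigma)\lesssim\bar\sigma^2J_{a-2}(\bar\sigma)\lesssim b^2J_{a-2}(\bar\sigma+b).$$

Summing over $k$ and using $\|\alpha-\tilde\alpha\|\lesssim h$ completes part (a).

**Part (b).** The lower bound is (S.8). For the upper bound we may assume that $\delta$ is small. If $\sigma\wedge\tilde\sigma\ge S_2$, apply Lemma 3. Otherwise both noise levels are bounded by (S.9), and part (a) gives $h\lesssim\eta\lesssim\delta$. ∎

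### S5. Consequences of the geometry

**Lemma 4.** If $\theta,\tilde\theta\in\mathcal H$ and $h^2(\theta,\tilde\theta)\lesssim1/N$, then $\tilde\theta$ has accuracy $N$ at $\theta$.

*Proof.* The conclusion is trivial for bounded $N$. Otherwise $h$ is small, and (S.9) gives $1\vee\bar\sigma\asymp1\vee\sigma$. For $\sigma>1$, use (S.8).

For $\sigma\le1$, apply Proposition 1(a). It gives the bound on $\alpha$ directly. It gives the bound on $\sigma^2$ by (S.1) and $\bar\sigma\le\sigma+|\sigma^2-\tilde\sigma^2|^{1/2}$.

By (S.1), the bound on $b_k$ follows from $b_k^2J_{\alpha_k-2}(\sigma+b_k)\lesssim h^2$. This inequality is immediate if $\tilde\sigma\le2(\sigma+b_k)$. Otherwise $\tilde\sigma^2-\sigma^2\asymp\tilde\sigma^2$, so (S.2) and Proposition 1(a) give $\tilde\sigma^{\alpha_k}\lesssim h^2$. Then

$$b_k^2J_{\alpha_k-2}(\sigma+b_k)\le b_k^2J_{\alpha_k-2}(\tilde\sigma)+\int_0^{\tilde\sigma}t^{\alpha_k-1}dt\lesssim h^2.\qquad∎$$

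**Lemma 5.** There are constants $c_0>0$ and $d\ge K^2+1$ with the following properties, where diameters are measured by $h$. A subset of $\mathcal H$ of diameter at most $R\le c_0$ is a union of at most $C(R/u)^d$ sets of diameter at most $u$, for every $u\le R$. The set $\{\theta\in\mathcal H:\sigma\le n\}$ is a union of at most $Cn$ sets of diameter at most $c_0$.

*Proof.* By (S.9), either all noise levels in the subset are bounded by a constant, or they all exceed one and are comparable to some $\sigma_*$. In the second case, Proposition 1(b) makes $h$ comparable to Euclidean distance between the vectors $(\kappa_j/\sigma_*^j)_{j\le m}$. A volume argument then applies.

In the first case, it suffices by iteration to split the subset into boundedly many pieces of diameter at most $R/2$. Label all members relative to one of them, and fix a small constant $\rho$. By Proposition 1(a), $\alpha$ varies by $O(R)$. Split the set so that it varies by at most $\rho R$, and replace it by a common value within each piece. This moves each member by $O(\rho R)$.

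Within each piece, $Q(\sigma)$ now varies by $O(R)$, by (S.11). Split again, and replace $\sigma$ by a common value at a further cost $O(\rho R)$.

In each resulting piece, all pairwise $b_k$ are at most $b_k^*$, where $(b_k^*)^2J_{\alpha_k-2}(\sigma+b_k^*)=CR^2$. By (S.5), boundedly many further pieces make them at most $\rho b_k^*$. By (S.1), these pieces have diameter $O(\rho^{\gamma/2}R)$. Undoing the replacements and choosing $\rho$ small proves the first assertion.

For the second, the set $\{\sigma\le1\}$ is totally bounded by Proposition 1(a) and (S.2). On $\{1\le\sigma\le n\}$, (S.10) gives $h\lesssim\|\theta-\tilde\theta\|$. ∎

### S6. Proof of Theorem 1

Both parts are trivial if $\sigma>n$. Assume first that $\theta\in\Theta_n$. Let $F_\theta$ be the joint density of the sample, and put

$$p=2d,\qquad\varrho(\theta_1,\theta_2)=\|F_{\theta_1}^{1/p}-F_{\theta_2}^{1/p}\|_p.$$

Suppose that $\mathcal A\subset\Theta_n$ has a $\varrho$-net of radius $u$ and size at most $Lu^{-d}$ for every $u\le1$. Suppose also that $nh^2(\theta,\cdot)\ge y$ on $\mathcal A$. We claim that

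$$\mathbb P_\theta\Big(\sup_{\tilde\theta\in\mathcal A}F_{\tilde\theta}/F_\theta\ge1\Big)\lesssim Le^{-y/4}.\tag{S.14}$$

The continuous process $W(\tilde\theta)=(F_{\tilde\theta}/F_\theta)^{1/p}$ has $L^p$ increments equal to $\varrho$, and $\mathbb EW^{p/2}\le e^{-y/2}$ on $\mathcal A$. The probability that $W\ge1/2$ somewhere on the $u$-net is thus at most $CLu^{-d}e^{-y/2}$. Chaining through the nets of radii $2^{-i}u$ bounds the $L^p$ norm of the largest remaining increment by

$$C\sum_{i\ge0}\{L(2^{-i}u)^{-d}\}^{1/p}\,2^{-i}u\lesssim L^{1/p}u^{1/2}.$$

That increment reaches $1/2$ with probability at most $CLu^d$. Taking $u^d=e^{-y/4}$ proves (S.14).

*Part (a).* By (S.4) and (S.10), $\varrho(\theta_1,\theta_2)\le n^C\|\theta_1-\theta_2\|$ on $\Theta_n$. The parameter has dimension $K^2+1\le d$, so we may take $L=n^C$. Hence

$$\mathbb P_\theta\{nh^2(\theta,\hat\theta)\ge C_1(x+\log n)\}\lesssim e^{-x}.\tag{S.15}$$

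If $\sigma<n^{-3M}$, replace it by $n^{-3M}$. By Proposition 1(a) and (S.2), the squared Hellinger distance between the two laws is $O(n^{-3})$. Their $n$-fold products are within $O(1/n)$ in total variation. Lemma 4 now proves (a).

*Part (b).* The hypothesis implies $\sigma\ge n^{-M}$, so $\theta\in\Theta_n$. Let $\mathcal B\subset\Theta_n$ be the Hellinger ball about $\theta$ of radius $c(\sigma\wedge1)^{\nu/2}$, with $c$ small. We show that

$$\varrho(\theta_1,\theta_2)\lesssim\sqrt n\,h(\theta_1,\theta_2)\qquad\text{on }\mathcal B.\tag{S.16}$$

If $\sigma$ exceeds a sufficiently large constant, then (S.8) and (S.9) make Lemma 3 applicable throughout $\mathcal B$. Apply (S.4) to the path $(1-s)f_{\theta_1}+sf_{\theta_2}$. Its scores have $L^p$ norm $O(\delta)=O(h)$, which gives (S.16).

For bounded $\sigma$, Proposition 1(a) and (S.2) show that each $\tilde\theta\in\mathcal B$ satisfies

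$$\sigma/2\le\tilde\sigma\le2\sigma,\qquad b_k\le\sigma,\qquad\|\tilde\alpha-\alpha\|\lesssim\sigma^{\gamma/2}.$$

In particular, $J_{\tilde\alpha_k-q}(s)\asymp J_{\alpha_k-q}(\sigma)$ whenever $s\asymp\sigma$. By (S.5), any two members of $\mathcal B$ have $b_k\lesssim\sigma$. Join them by the path used in the upper bound of Proposition 1(a). Lemma 2 and the lower bound of that proposition show that the first term of (S.4) contributes $O(\sqrt n\,h)$.

The hypothesis and (S.2) give $n\sigma^2J_{\alpha_k-2}(\sigma)\gtrsim1$ and $n\sigma^4J_{\alpha_{\min}-4}(\sigma)\gtrsim1$. Therefore

$$nJ_{\alpha_k-p}(\sigma)\lesssim n\sigma^{2-p}J_{\alpha_k-2}(\sigma)\lesssim\{nJ_{\alpha_k-2}(\sigma)\}^{p/2},$$

and likewise $nJ_{\alpha_{\min}-2p}(\sigma)\lesssim\{nJ_{\alpha_{\min}-4}(\sigma)\}^{p/2}$. The second term of (S.4) thus obeys the same bound. This proves (S.16).

By Lemma 5, (S.14) applies to each shell $\mathcal B\cap\{y\le nh^2<2y\}$, $y\ge1$, with $L\lesssim y^{d/2}$. Summing over dyadic shells gives

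$$\mathbb P_\theta\{\hat\theta\in\mathcal B,\ nh^2(\theta,\hat\theta)\ge Cx\}\lesssim e^{-x}.$$

If the constant in the hypothesis is large enough, (S.15) gives $\mathbb P_\theta(\hat\theta\notin\mathcal B)\lesssim1/n$. Thus, for $x\le\log n$, we have $h^2\lesssim x/n$ with probability at least $1-Ce^{-x}$. For $x>\log n$, use (S.15) directly. Lemma 4 completes the proof. ∎

### S7. Proof of Theorem 2

If $nh^2(\theta,\tilde\theta)\le1/4$, the two sample laws are within $1/2$ in total variation. Every test then errs with probability at least $1/4$ under one of them.

For (a), the perturbation has $b_k=c\varepsilon$ and $b_l=0$ for $l\ne k$. Proposition 1(a) and (S.1) give $nh^2\lesssim c^\gamma$, which is at most $1/4$ for small $c$. Vertices of a simplex in $\mathcal H$ are uniformly separated. For small $c$ and $c'$, an estimate therefore cannot have a vertex within $c'\varepsilon$ of $V_j$ and also one within $c'\varepsilon$ of $\tilde V_j$. This proves the vertex bound. The other two bounds follow in the same way from $\tilde\alpha_1=\alpha_1+c/\sqrt n$ and from $\tilde\sigma^2=\sigma^2+c\zeta_n(\alpha_{\min},\sigma)$.

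For (b), take a centered regular simplex, $\alpha=\mathbf 1_K$ and $\sigma=s$. Put $\epsilon=c\{1\wedge(s^m/\sqrt n)\}$, $\tilde\alpha=(1+\epsilon)\alpha$ and $\tilde V=\mu V$. With $a=K$ and $\tilde a=(1+\epsilon)K$, choose $\mu>0$ by

$$\mu^3=\frac{(\tilde a+1)(\tilde a+2)}{(a+1)(a+2)}\quad(K\ge3),\qquad\mu^4=\frac{(\tilde a+1)^2(\tilde a+3)}{(a+1)^2(a+3)}\quad(K=2).$$

This matches $\kappa_3$ when $K\ge3$. When $K=2$, it matches $\kappa_4$, and all odd cumulants vanish.

Both signal covariances are multiples of the identity and differ by $O(\epsilon)$. A choice $\tilde\sigma^2=s^2+O(\epsilon)$ therefore matches $\kappa_2$. All cumulants below order $m$ now agree, and those of order $m$ differ by $O(\epsilon)$. Proposition 1 gives $h\lesssim\epsilon/s^m\le c/\sqrt n$, using part (a) if $s\le2$ and part (b) otherwise. Since $D(\tilde V,V)\asymp\mu-1\asymp\epsilon$, the result follows. ∎

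### S8. Proofs of Theorem 3 and Corollary 1

We may assume $\sigma\le n$. Choose $\theta_0\in\mathcal N$ within $n^{-1/2}$ of $\theta$, and put $H=h(P,P_{\theta_0})$. For $\tilde\theta\in\mathcal N$, write

$$t=h(\theta_0,\tilde\theta),\qquad u=\sqrt{f_{\tilde\theta}}-\sqrt{f_{\theta_0}},\qquad v=\sqrt{f_{\tilde\theta}}+\sqrt{f_{\theta_0}}.$$

Then $\psi=u/v$ satisfies $|\psi|\le1$, and $\int uv=0$. Hence

$$\mathbb E_{\theta_0}\psi=\tfrac14\int(uv-2u^2+u^3/v)\le-t^2/4,\qquad\mathbb E_{\theta_0}\psi^2\le t^2.$$

It follows that $\|\psi\|_{L^2(P)}\le t+H$. If $t\ge20H$, then (S.3) gives

$$\mathbb E_P\psi\le-t^2/4+H(2t+H)\le-t^2/8.$$

By Bernstein's inequality, $\tilde\theta$ beats $\theta_0$ with probability at most $e^{-cnt^2}$.

By the two assertions of Lemma 5, at most $C(R\sqrt n)^{d+2}$ points of $\mathcal N$ lie within distance $R\ge n^{-1/2}$ of $\theta_0$. A union bound over dyadic shells gives

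$$\mathbb P\{T(\theta_0)>20H+C\sqrt{x/n}\}\lesssim e^{-x}.$$

One of $\hat\theta^{\rm R}$ and $\theta_0$ beats the other, so

$$h(\hat\theta^{\rm R},\theta_0)\le T(\hat\theta^{\rm R})\vee T(\theta_0)=T(\theta_0).$$

Since $H\le h(P,P_\theta)+n^{-1/2}$, Lemma 4 proves Theorem 3.

For Corollary 1, (S.1) gives $\varepsilon_{n/x}\lesssim x^M\varepsilon_n$. Integrating the tail bound of Theorem 3 and using (2.2) gives the upper bounds. The pairs in the proof of Theorem 2 give the lower bounds, which apply to arbitrary estimators because $D$ satisfies the triangle inequality. ∎
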